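# Sensor-by-sensor factor estimation in Dynamic Generalized Factor Analysis models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Dynamic Generalized Factor Analysis model with strongly linearly independent loadings, the Kalman filter recovers the hidden factor as the number $N$ of sensors grows. We show that this can fail if the sensors are processed one at a time, keeping only the current estimate and using at each step the gain that is optimal for the true noise covariance. We characterize the loadings for which this sequential filter is consistent under every idiosyncratic noise. Its worst-case error exceeds the bound known for the Kalman filter by a factor asymptotic to $\sqrt{N/2}$. For strong factors and noise variances bounded away from zero, the worst-case factor is of order $\log^2N$. If the sensors are visited in a new random order at each time, the expected factor is bounded.

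*Keywords:* Generalized Factor Analysis, factor estimation, sequential Kalman filtering, idiosyncratic noise, sensor fusion.

## 1 Introduction

Classical Factor Analysis explains many observed variables by a few hidden ones and by mutually uncorrelated noises. The generalized models of Chamberlain and Rothschild (1983) and Forni and Lippi (2001) only require the noise to be *idiosyncratic*: its covariance, or its spectral density, stays bounded as the number of variables grows. Bottegal and Picci (2015) proposed these models for large networks of agents. For factor estimation by Kalman methods see Doz et al. (2011) and Barigozzi et al. (2026). Our starting point is the result of Picci et al. (2022) for Dynamic Generalized Factor Analysis (DGFA) models in state-space form. They show that the pure Kalman filter recovers the factor and leaves an idiosyncratic residual, while the one-step predictor does neither.

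That filter treats all the measurements jointly. In a network it is natural to proceed differently: each sensor receives the current estimate, corrects it with its own measurement, and passes it on. With uncorrelated noises nothing is lost (Anderson and Moore, 1979). In a generalized model, however, the noise of a sensor is correlated with the error of the estimate it receives. The usual remedy is to use the gain that minimizes the true error covariance (Schmidt, 1966; Bar-Shalom and Campo, 1986).

Such pairwise rules are known not to be globally optimal (Chang et al., 1997). But optimality is not needed to recover the factor. Even ordinary least squares does so, although it ignores the correlations, and it too can be run sensor by sensor. We therefore ask:

*Does the filter that makes the best use of the correlations at each step still recover the factor, and is its residual still idiosyncratic?*

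The closest work belongs to two other areas. Kearns et al. (2025) study chains of agents who regress a target on their own variables and on the preceding prediction. Their lower bounds were sharpened by Pal (2026) and Bateni et al. (2026). The guarantees in these papers assume that a fixed set of variables is seen again and again along the chain. Here every measurement is used once, and the only restriction on the correlations is idiosyncrasy. In numerical analysis, Oswald (1994) showed that triangular truncation causes a logarithmic loss in the Gauss–Seidel method, and Oswald and Zhou (2015) removed the loss by random reordering.

We borrow the orthogonality of successive corrections used by Kearns et al., and the role of triangular truncation and reordering from Oswald and Zhou. We also use the old observation that many small projections can rotate a vector almost without shortening it. It appears in Oswald and Zhou (2015) and in Bateni et al. (2026).

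### 1.1 Contributions of the paper

Let $C_N$ be the loading matrix of the first $N$ sensors, and let $\alpha$ bound the noise covariance. The Kalman filter has error covariance at most $\alpha(C_N^\top C_N)^{-1}$. For the sequential filter we prove the following.

A. It is consistent under every idiosyncratic noise **if and only if**, for no $a\ne0$, the sequence $|C_Na|^2$ stays within bounded distance of a sequence with square-summable increments. For a single factor with power-law loadings, $|C_N|^2$ must grow at least like $\sqrt N$.

B. Its error covariance is at most $\alpha(1+\sqrt{N/2})(C_N^\top C_N)^{-1}$, and the constant $1/\sqrt2$ is optimal.

C. If the noise variances are bounded below and the factors are strong, the loss is $O(\log^2N)$. This order is attained with one factor, unit loadings and a noise covariance arbitrarily close to the identity. In that example the estimate is consistent but the residual is not idiosyncratic. With weaker loadings, noise of the same kind destroys consistency.

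D. If the sensors are visited in uniformly random order, the expected loss is bounded by a constant depending only on the number of factors.

The results are proved first for a static model and then, uniformly in time, for DGFA models.

*Notations.* Random variables are real, with zero mean and finite variance, and $\langle\xi,\eta\rangle=\mathbb E[\xi\eta]$. The symbol $\|\cdot\|$ denotes the induced norm, and also the spectral norm of a matrix. The Euclidean norm is $|\cdot|$. We write $H(\cdot)$ for the linear span and $\hat{\mathbb E}[\,\cdot\mid\cdot\,]$ for orthogonal projection. The lower triangular part of a matrix $M$, diagonal included, is $M^\triangle$. The letter $K$ denotes constants that do not depend on $N$.

## 2 Review of DGFA models

We consider the model
$$x(t+1)=Ax(t)+v(t),\qquad y_k(t)=c_kx(t)+w_k(t),\quad k=1,2,\dots\tag{1}$$
where $x(t)\in\mathbb R^n$ is the hidden factor. Let $C_N$ have rows $c_1,\dots,c_N$, let $G_N=C_N^\top C_N$, and let $R_N$ be the covariance of $w_1(t),\dots,w_N(t)$. We make the assumptions of Picci et al. (2022).

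(A) The matrix $A$ is asymptotically stable and $x$ is stationary, with covariance $\Sigma$. The noises $v$ and $w$ are white in $t$ and mutually uncorrelated. The pair $(A,Q)$ is reachable, where $Q$ is the covariance of $v(t)$.

(B) The loadings are *strongly linearly independent*: $\lambda_{\min}[G_N]\to\infty$.

(C) The noise is *idiosyncratic* and nonsingular: for some $\alpha$, we have $0<R_N\le\alpha I$ for all $N$.

The factors are *strong* if $G_N/N$ has a positive definite limit. The upper bound in (C) is equivalent to the Bessel inequality
$$\sum_k\langle\xi,w_k\rangle^2\le\alpha\|\xi\|^2\quad\text{for every random variable }\xi.\tag{2}$$
Any sequence with $\sum\|w_k\|^2<\infty$ satisfies an inequality of this form. So does the sum of two sequences that satisfy one.

## 3 The sequential filter

Fix a time and drop it from the notation. Suppose we have an estimate $\check x_0$ whose error $\varepsilon_0=\check x_0-x$ has covariance $\Pi_0>0$ and is uncorrelated with the $w_k$. The **sequential filter** is
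$$\check x_k=\check x_{k-1}+g_ke_k,\qquad e_k=y_k-c_k\check x_{k-1},\tag{3}$$
where $g_k\in\mathbb R^n$ minimizes the covariance $\Pi_k$ of $\varepsilon_k=\check x_k-x$. Thus
$$e_k=w_k-c_k\varepsilon_{k-1},\qquad \varepsilon_k=\varepsilon_{k-1}-\hat{\mathbb E}[\varepsilon_{k-1}\mid e_k],\qquad \Pi_{k-1}-\Pi_k=\|e_k\|^2g_kg_k^\top .\tag{4}$$
The gains and the covariances depend only on $\Pi_0$, $C_k$ and $R_k$.

Since $w_k\notin H(\varepsilon_0,w_1,\dots,w_{k-1})$, we have $e_k\ne0$. For the same reason $b^\top\varepsilon_k=0$ forces $b^\top g_k=0$, and hence $b^\top\varepsilon_{k-1}=0$. By induction $\Pi_k>0$, and we set $J_k=\Pi_k^{-1}$.

We measure the error by
$$L_N=\|C_N\Pi_NC_N^\top\|,$$
which is the smallest number such that $G_N\le L_NJ_N$. For the Kalman filter and for least squares, the corresponding quantity is at most $\alpha$. The residual vector has entries $y_k-c_k\check x_N=w_k-c_k\varepsilon_N$, $k\le N$. By the triangle inequality, its covariance stays bounded if and only if $L_N$ does. In that case we call the residual idiosyncratic.

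**Lemma 1.** *We have $\mathbb E[\varepsilon_kw_k]=\Pi_kc_k^\top$. For $a\in\mathbb R^n$ put*
$$\zeta_k=a^\top J_k\varepsilon_k,\qquad j_k=a^\top J_ka,\qquad d_k=\zeta_k-\zeta_{k-1}.$$
*Then*
$$\|\zeta_k\|^2=j_k,\qquad d_k\perp\zeta_{k-1},\qquad\|d_k\|^2=j_k-j_{k-1},\qquad\langle w_k,\zeta_k\rangle=c_ka.$$

**Proof.** Since $\varepsilon_k\perp e_k$, we have $\mathbb E[\varepsilon_k\varepsilon_{k-1}^\top]=\Pi_k$ and $0=\mathbb E[\varepsilon_ke_k]=\mathbb E[\varepsilon_kw_k]-\Pi_kc_k^\top$. The first identity gives $\langle\zeta_k,\zeta_{k-1}\rangle=j_{k-1}$. The assertions follow. ∎

## 4 The Static case: consistency

**Theorem 1.** *Under (C), for every $N$ and every $\Pi_0>0$,*
$$L_N\le\alpha\big(1+\sqrt{N/2}\big).$$
*For every $\epsilon>0$ there is a model satisfying (B) and (C), with one strong factor and bounded loadings, for which $\liminf L_N/(\alpha\sqrt N)\ge1/\sqrt2-\epsilon$.*

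**Proof.** We use a summation by parts, as in the proof of Agmon's inequality. Define $T_k\xi=\sum_{i\ge k}\langle\xi,w_i\rangle w_i$. By (2), $0\le T_k\le\alpha I$. Lemma 1 gives $(c_ka)^2=\langle(T_k-T_{k+1})\zeta_k,\zeta_k\rangle$. Since $T_1\zeta_0=0$, summation yields
$$|C_Na|^2=\sum_{k=1}^Ns_k-\langle T_{N+1}\zeta_N,\zeta_N\rangle,\tag{5}$$
where
$$s_k=\langle T_k\zeta_k,\zeta_k\rangle-\langle T_k\zeta_{k-1},\zeta_{k-1}\rangle=\langle T_kd_k,d_k\rangle+2\langle T_k\zeta_{k-1},d_k\rangle .$$
Because $d_k\perp\zeta_{k-1}$, we may replace $T_k$ in the last term by $T_k-\frac\alpha2I$, which has norm at most $\alpha/2$. Hence
$$|s_k|\le\alpha\|d_k\|^2+\alpha\|\zeta_{k-1}\|\,\|d_k\|.\tag{6}$$
Now $\sum_{k\le N}\|d_k\|^2\le j_N$, and
$$\|\zeta_{k-1}\|^2\|d_k\|^2=j_{k-1}(j_k-j_{k-1})\le\tfrac12(j_k^2-j_{k-1}^2).$$
By (5) and the Cauchy–Schwarz inequality, $|C_Na|^2\le\alpha(1+\sqrt{N/2})\,j_N$. This proves the bound. The extremal models are constructed in Appendix B. ∎

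Identity (5) suggests the following definition.

**Definition 1.** The loadings are **sequentially independent** if there is no pair $a\ne0$, $s\in\ell^2$ such that
$$\sup_N\Big|\,|C_Na|^2-\sum_{k\le N}s_k\Big|<\infty.\tag{7}$$

Strong linear independence is the same requirement with only $s=0$ allowed. Partial sums of an $\ell^2$ sequence are $o(\sqrt N)$. Hence the loadings are sequentially independent if $\limsup|C_Na|^2/\sqrt N>0$ for all $a\ne0$. They are not if $\sum_k(c_ka)^4<\infty$ for some $a\ne0$.

**Theorem 2.** *Assume (B). If the loadings are sequentially independent, then $\Pi_N\to0$ for every noise satisfying (C), uniformly in $\Pi_0>0$. If they are not, then for every $\Pi_0>0$ there is a noise satisfying (C) for which $\Pi_N$ does not tend to zero.*

**Proof.** Suppose that uniform convergence fails. Then there are initial covariances $\Pi_0^{(i)}$, integers $N_i\to\infty$ and unit vectors $a_i$ such that $a_i^\top J^{(i)}_{N_i}a_i\le K$. By (5) and (6), the corresponding sequences $s^{(i)}$ satisfy
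$$\sum_{k\le N_i}(s_k^{(i)})^2\le4\alpha^2K^2,\qquad\Big|\,|C_Na_i|^2-\sum_{k\le N}s^{(i)}_k\Big|\le\alpha K\quad(N\le N_i).$$
Along a subsequence, $a_i$ converges and so does each $s^{(i)}_k$. The limits satisfy (7). This proves the first assertion.

Conversely, assume (7). We construct the noise one sensor at a time. Call a variable *fresh* if it has unit variance and is uncorrelated with $\varepsilon_0$ and with all variables introduced earlier.

*Step 1: steering the error.* Lemma 3 in Appendix A provides $w_1,\dots,w_{k_0}$ such that $\varepsilon_{k_0}\perp\varepsilon_0$. For $k>k_0$ we choose a nonzero $z_k\perp\varepsilon_0$ and set
$$w_k=c_k\varepsilon_{k-1}+2^{-k}z_k/\|z_k\|.\tag{8}$$
Then $e_k$ is proportional to $z_k$, whatever the loading, and so
$$\varepsilon_k=\varepsilon_{k-1}-\hat{\mathbb E}[\varepsilon_{k-1}\mid z_k].$$
Both $w_k$ and $\varepsilon_k$ remain uncorrelated with $\varepsilon_0$.

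Complete $b_1=a$ to a basis $b_1,\dots,b_n$ that is orthogonal with respect to $J_{k_0}$. Write $\varepsilon_{k_0}=\sum_ib_i\rho_i$. The coordinates $\rho_i$ are nonzero and mutually uncorrelated.

Let $u$ be a unit variable, neither parallel nor orthogonal to $\rho_i$, and uncorrelated with $\varepsilon_0$ and with the other coordinates. The choice $z_k=\rho_i-\langle\rho_i,u\rangle u$ replaces $\rho_i$ by $\langle\rho_i,u\rangle u$ and leaves the other coordinates unchanged. We say that this step *turns $\rho_i$ to $u$*. The coordinates stay uncorrelated, so at every step
$$a^\top J_ka=\|\rho_1\|^{-2}.\tag{9}$$

*Step 2: blocks.* Let $K$ bound the expression in (7). Then $(c_ka)^2\le|s_k|+2K$, so the numbers $(c_ka)^2$ are bounded. Cut the indices $k>k_0$ into consecutive blocks $I_1,I_2,\dots$. Close a block as soon as its length $m_j$ is at least $n+5$ and its mass $\sum_{I_j}(c_ka)^2$ is at least $2K+1$.

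The blocks are finite by (B), and their masses are bounded by some $\mu$. By (7), $\sum_{I_j}s_k\ge1$, and hence $1/m_j\le\sum_{I_j}s_k^2$. The integers $r_j=m_j-n+1\ge6$ therefore satisfy
$$\sum_j1/r_j<\infty.\tag{10}$$

*Step 3: the construction.* In the first $n-1$ steps of block $j$, turn each $\rho_i$, $i\ge2$, to a unit combination of itself and a fresh variable. Choose the combination so nearly orthogonal to $\rho_i$ that afterwards
$$\|\rho_i\|^2\sum_{k\in I_{j+1}}(c_kb_i)^2\le2^{-j}.\tag{11}$$
Let $p_1$ be the initial direction of $\rho_1$, let $p_{j+1}$ be fresh, and put $\phi_j=\pi/(2r_j)$. In the remaining $r_j$ steps, turn $\rho_1$ successively to
$$u_l=\cos\phi_j\,\big[\cos(l\phi_j)\,p_j+\sin(l\phi_j)\,p_{j+1}\big]+\sin\phi_j\,f_l,\qquad l=1,\dots,r_j,$$
with a fresh $f_l$ each time.

*Step 4: verification.* The first turn of $\rho_1$ in block $j$ is through an angle at most $\phi_{j-1}+2\phi_j$, where $\phi_0=0$. The other turns are through angles at most $3\phi_j$. All these angles are at most $\pi/4$, and by (10) their squares are summable. The product of their cosines is thus positive, and $\|\rho_1\|$ is bounded below. By (9), $\Pi_N\not\to0$.

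Each $w_k$, $k>k_0$, has a nonzero component along a fresh variable, so $R_N>0$. It remains to check (2). In terms of the coordinates before step $k$,
$$w_k=(c_ka)\rho_1+\Big[\sum_{i\ge2}(c_kb_i)\rho_i+2^{-k}z_k/\|z_k\|\Big].$$
By (11), the bracketed terms have square-summable norms.

During block $j$, the coordinate $\rho_1$ lies in the space $\mathcal S_j$ spanned by $p_j$, $p_{j+1}$ and the variables $f_l$ of blocks $j-1$ and $j$. Each of these orthonormal variables occurs in at most two spaces $\mathcal S_j$. If $\bar\rho$ is the initial norm of $\rho_1$, then
$$\sum_{k>k_0}(c_ka)^2\langle\xi,\rho_1\rangle^2\le\mu\bar\rho^2\sum_j\big\|\hat{\mathbb E}[\xi\mid\mathcal S_j]\big\|^2\le2\mu\bar\rho^2\|\xi\|^2 .$$
Thus (C) holds. ∎

## 5 The Static case: noise variances bounded below

The noises in (8) may have very small variance. We now exclude this by assuming

(D) $\|w_k\|^2\ge\beta>0$ for all $k$.

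The loss is then governed by the nondecreasing sequence
$$\ell_N=\big(\alpha+\|R_N^\triangle\|\big)^2/\beta\ \ge\alpha .$$
We have $\|R_N^\triangle\|\le\alpha(2+\log_2N)$; see Kwapień and Pełczyński (1970). Indeed, $R_N^\triangle$ is the diagonal of $R_N$ plus $\lceil\log_2N\rceil$ matrices, each made of dyadic blocks of $R_N$ with disjoint rows and columns. Hence $\ell_N=O(\log^2N)$.

**Theorem 3.** *Assume (C) and (D). Let $0\le M<N$ be such that $G=G_N-G_M>0$, where $G_0=0$. Then*
$$\operatorname{tr}(G\Pi_N)\le576\,n\,\ell_N\big[1+\log\det(I+G\Pi_M/\ell_N)\big].$$

**Proof.** Put $\ell=\ell_N$, $\epsilon=\alpha/(64\ell)\le1/64$, $\Xi=\ell G^{-1}$ and $S_k=\Pi_k+\Xi$. Cut $(M,N]$ into consecutive windows $(p,q]$. Here $q$ is the first index after $p$ with $\operatorname{tr}[S_p^{-1}(S_p-S_q)]>\epsilon$, or $q=N$ if there is none.

Across every window but the last, $\log\det S_k$ drops by more than $\epsilon$. Its total drop is at most $\Delta=\log\det(I+G\Pi_M/\ell)$. So there are at most $1+\Delta/\epsilon$ windows.

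Fix a window, and change the coordinates of $x$ so that $S_p=I$. This does not alter $c_k\Pi_Nc_k^\top$ or $c_k\Xi c_k^\top$. With sums over $p<k<q$, set
$$X^2=\sum|c_k|^2,\qquad Y^2=\sum c_k\Xi c_k^\top .$$
For these indices write $\varepsilon_k-\varepsilon_{k-1}=b_k\nu_k$, where $\nu_k=e_k/\|e_k\|$. Then $\sum|b_k|^2\le\epsilon$ and $S_k\ge(1-\epsilon)I$. Also $\|e_k-w_k\|\le|c_k|$, so that
$$\nu_k=w_k/\|w_k\|+r_k,\qquad\|r_k\|\le2|c_k|/\sqrt\beta .$$
By Lemma 1,
$$S_kc_k^\top=\Xi c_k^\top+\mathbb E[\varepsilon_pw_k]+\sum_{p<i\le k}\frac{\langle w_k,w_i\rangle}{\|w_i\|}\,b_i+\sum_{p<i\le k}\langle w_k,r_i\rangle\, b_i .$$
Take the $\ell^2$ norm in $k$ of each of the four terms on the right.

- The first is at most $Y$, because $\Xi\le I$.
- The second is at most $\sqrt{n\alpha}$, by (2).
- The third is at most $\|R_N^\triangle\|\sqrt{\epsilon/\beta}\le\sqrt\alpha/8$.
- The fourth is at most $\sqrt\alpha\sum|b_i|\|r_i\|\le2X\sqrt{\alpha\epsilon/\beta}\le X/4$, by (2).

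Thus $(1-\frac1{64}-\frac14)X\le Y+\frac98\sqrt{n\alpha}$, which gives $X^2\le8Y^2+8n\alpha$.

For $p<k<q$ we have $c_k\Pi_Nc_k^\top\le|c_k|^2$. At the endpoint, $\|c_q\varepsilon_q\|^2=\langle w_q,c_q\varepsilon_q\rangle$ by Lemma 1, so $c_q\Pi_Nc_q^\top\le\|c_q\varepsilon_q\|^2\le\alpha$. The window therefore contributes at most $8Y^2+9n\alpha$ to $\operatorname{tr}(G\Pi_N)$.

The numbers $Y^2$ of all the windows add up to at most $\operatorname{tr}(G\Xi)=n\ell$. Hence
$$\operatorname{tr}(G\Pi_N)\le8n\ell+9n\alpha(1+\Delta/\epsilon)\le576\,n\ell\,(1+\Delta).\qquad∎$$

**Corollary 1.** *Assume (B), (C) and (D).*

*(i) Suppose that the condition number of $G_N$ stays bounded, as it does when $n=1$. If $\lambda_{\min}[G_N]/\ell_N\to\infty$, then $\Pi_N\to0$, uniformly for bounded $\Pi_0$. In particular this holds if $\lambda_{\min}[G_N]/\log^2N\to\infty$.*

*(ii) If the factors are strong, then $L_N\le K\ell_N=O(\log^2N)$, with $K$ independent of $\Pi_0$.*

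**Proof.** For (i), take $M=0$ and put $u=\lambda_{\min}[G_N]/\ell_N$. Theorem 3 gives $\|\Pi_N\|=O(u^{-1}\log u)$.

For (ii), let $t_N=\operatorname{tr}(G_N\Pi_N)/\ell_N$ and $M=\lfloor N/2\rfloor$. For all large $N$ we have $G_N/3\le G\le2G_M$, and therefore
$$t_N\le1728\,n\,[1+n\log(1+2t_M)]\le t_M/2+K .$$
Theorem 1 bounds the remaining finitely many $t_N$ independently of $\Pi_0$. So $t_N$ is bounded, and $L_N\le\ell_Nt_N$. ∎

The logarithms cannot be removed, even when the noise is almost uncorrelated.

**Theorem 4.** *Let $n=1$ and $0<\theta\le1/2$, and let $\Pi_0$ range over a compact subinterval of $(0,\infty)$. In each case below there is a noise with unit variances and*
$$\|R_N-I\|\le\theta\ \text{ for all }N,\qquad|\langle w_k,w_l\rangle|\le\theta/|k-l|\ \text{ for }k\ne l,$$
*for which the conclusion holds uniformly in $\Pi_0$.*

*(a) With all loadings equal to one, $\liminf L_N/\log^2N>0$.*

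*(b) Given $0<\gamma<2$, there are bounded loadings such that $G_N/\log^\gamma N$ has a positive limit and $\inf_N\Pi_N>0$.*

The noise covariance will be block diagonal. For $m\ge2$ let $W_m$ be the $m\times m$ symmetric matrix with zero diagonal and entries
$$[W_m]_{kl}=\frac{(-1)^l-(-1)^k}{2\pi(k-l)},\qquad k\ne l.$$
It is $1/(2\pi)$ times the commutator of the Hilbert matrix $[1/(k-l)]$ with $\operatorname{diag}\{(-1)^k\}$. By Hilbert's inequality the former has norm at most $\pi$, so $\|W_m\|\le1$.

**Lemma 2.** *Consider $m$ consecutive sensors with equal loadings $c$ and noise covariance $I+\theta W_m$. Suppose that their noises are uncorrelated with the incoming error. Let $P$ and $P'$ be the error variances before and after these sensors. If $\kappa=mc^2P\le1/256$, then*
$$\frac1{P'}-\frac1P\le\frac{K\,mc^2}{\theta^2\log^2m},$$
*where $K$ is an absolute constant.*

**Proof.** Number the sensors from $1$ to $m$. Let $g$ be the vector of gains, let $D=(I+\theta W_m)^\triangle$, and let $\mathbf 1$ be the vector of ones. Since $D+D^\top\ge I$, we have $\|D^{-1}\|\le2$. By (4) and Lemma 1,
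$$c\,\Pi_k=(Dg)_k-c\sum_{i\le k}g_i\langle w_k,\varepsilon_{i-1}\rangle .$$
By (2) with $\alpha=2$, the last term has $\ell^2$ norm in $k$ at most $|c|\sqrt{2P}\sum|g_i|\le\sqrt{2\kappa}\,|g|$.

Since $\|e_k\|\le2$, we have $P-P'\le\min\{P,4|g|^2\}\le2\sqrt P\,|g|$. So the vector with entries $c(P-\Pi_k)$ has norm at most $2\sqrt\kappa\,|g|$. Together these estimates give
$$|Dg-cP\mathbf 1|\le4\sqrt\kappa\,|g|\le|g|/4,$$
and hence $|g|\le2|c|P\,|D^{-1}\mathbf 1|$. It follows that
$$P-P'\le16c^2P^2|D^{-1}\mathbf 1|^2\le64\kappa P\le P/4,$$
and therefore
$$1/P'-1/P\le22\,c^2|D^{-1}\mathbf 1|^2.\tag{12}$$

Now let $\sigma_k=(-1)^k$. Then
$$(D\sigma)_k=\sigma_k+\frac\theta\pi\sum_{1\le d<k,\ d\text{ odd}}\frac1d=\frac{\theta}{2\pi}\log k+O(1).$$
Since $\sum_{k\le m}\log^2(m/k)\le2m$, the vector $D\sigma$ differs from $\frac{\theta\log m}{2\pi}\mathbf 1$ by $O(\sqrt m)$ in norm. Applying $D^{-1}$ gives $|D^{-1}\mathbf 1|=O(\sqrt m/(\theta\log m))$. Substitute this in (12). ∎

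**Proof of Theorem 4.** In both cases the noise consists of mutually uncorrelated blocks with covariances $I+\theta W_m$.

(a) Use blocks of lengths $2,3,4,\dots$. The block of length $m$ starts near $N=m^2/2$. By Corollary 1(ii), its incoming variance is $O(m^{-2}\log^2m)$. Lemma 2 thus applies to all blocks beyond a fixed one.

On the earlier blocks, $J_N\le J_0+2N$, because the best linear estimate obeys this bound. Summing over the blocks and using the monotonicity of $J_N$,
$$J_N\le K+K\theta^{-2}\sum_{2\le m\le\sqrt{2N}+2}\frac m{\log^2m}=O\Big(\frac N{\log^2N}\Big).$$
Since $L_N=N/J_N$, assertion (a) follows.

(b) Choose $\mu>0$ such that $\mu\Pi_0\le1/256$ throughout the given interval. Let block $j$ have length $m_j=\lceil\exp(j^{1/\gamma})\rceil$ and loadings $\sqrt{\mu/m_j}$. At the end of block $j$ we have $G_N=\mu j$ and $\log N\sim j^{1/\gamma}$. Hence $G_N\sim\mu\log^\gamma N$. Lemma 2 applies to every block and yields
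$$J_N\le J_0+K\mu\theta^{-2}\sum_jj^{-2/\gamma}<\infty.\qquad∎$$

## 6 The Static case: random ordering

The Kalman filter does not depend on the order of the sensors. The counterexamples above do.

**Theorem 5.** *Assume (C) and $G_N>0$. Let the first $N$ sensors be processed in a uniformly random order. Then the mean of $L_N$ over the orders is at most $\alpha(1+3n)^2$, for every $\Pi_0>0$.*

**Proof.** Choose coordinates in which $G_N=I$, so that $L_N=\|\Pi_N\|$ and $\sum|c_k|^2=n$. Number the sensors in the order of processing, and set
$$h_k=\big\|\hat{\mathbb E}[w_k\mid\varepsilon_{k-1}]\big\|,\qquad Z_k=|c_k|h_k,\qquad Z=\sum_kZ_k .$$
For a unit vector $a$, Lemma 1 gives
$$1=\sum_k(c_ka)\big[\langle w_k,d_k\rangle+\langle w_k,\zeta_{k-1}\rangle\big]\le\sqrt{j_N}\,(\sqrt\alpha+Z).$$
Hence $L_N\le(\sqrt\alpha+Z)^2$.

Write $\mathsf E$ for the mean over the orders. The $n$-dimensional space $H(\varepsilon_{k-1})$ is determined by the first $k-1$ sensors drawn. By (2), the squared norms of the projections of all the noises on it add up to at most $n\alpha$. Suppose that $r$ sensors remain, and let $\mu_r$ be the sum of their $|c_i|^2$. By Cauchy–Schwarz, the conditional mean of the next term of $Z$ is at most $\sqrt{n\alpha\mu_r}/r$.

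Now condition on any stage at which $r_0$ sensors remain. For $r\le r_0$, the conditional mean of $\mu_r$ is at most $nr/r_0$. By Jensen's inequality, the conditional mean of the sum of all the remaining terms of $Z$ is at most
$$n\sqrt\alpha\sum_{r=1}^{r_0}(rr_0)^{-1/2}\le2n\sqrt\alpha .$$
We conclude by the standard conditioning argument for increasing processes. Since $\sum Z_k^2\le n\alpha$,
$$\mathsf EZ^2\le n\alpha+2\,\mathsf E\sum_kZ_k\sum_{i>k}Z_i\le n\alpha+2(2n\sqrt\alpha)^2\le9n^2\alpha .$$
Minkowski's inequality completes the proof. ∎

**Remark 1.** One may replace (3) by the regression $\check x_k=\hat{\mathbb E}[x\mid\check x_{k-1},y_k]$ with $\check x_0=0$, which is the rule of Kearns et al. (2025). The error $\varepsilon_k$ is then orthogonal to $\check x_k$, $\check x_{k-1}$ and $y_k$, so Lemma 1 remains valid. The upper bound of Theorem 1, the first assertion of Theorem 2, and Theorem 5 hold with the same proofs.

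For $n=1$ the counterexamples carry over too. Add an initial sensor $y_0=x+w_0$, where $w_0$ has variance $\Pi_0$ and is uncorrelated with $x$ and the other noises. Start (3) from $\check x_0=y_0$. Then $H(\check x_{k-1},y_k)=H(\check x_k,e_k)$, and $e_k$ is orthogonal to $x$ and $\check x_k$. By induction the regression estimate is a nonzero multiple of $\check x_k$, and its inverse error variance is $J_k+1/\|x\|^2$.

## 7 The Dynamic case: the sequential pure filter

For the model (1), run (3) through the $N$ sensors at each time $t\ge0$, starting from
$$\check x_0(0)=0,\qquad\check x_0(t+1)=A\check x_N(t).$$
If $R_N$ is diagonal, this is the pure Kalman filter. We call the filter *consistent* if $\sup_t\|\Pi_N(t)\|\to0$ as $N\to\infty$.

**Theorem 6.** *Consider the model (1) under (A), (B) and (C).*

*(i) For all $t$, $L_N(t)\le\alpha(1+\sqrt{N/2})$.*

*(ii) For given loadings, the filter is consistent for all admissible $A$, $Q$ and noise covariances if and only if the loadings are sequentially independent.*

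*(iii) Under (D), Corollary 1 holds uniformly in $t$. For $n=1$ and any admissible $A$ and $Q$, both lower bounds of Theorem 4 hold uniformly in $t$.*

*(iv) If the order is drawn uniformly and independently at each time, and $G_N>0$, then the mean of $L_N(t)$ is at most $\alpha(1+3n)^2$ for all $t$.*

**Proof.** Since $w$ is white, the initial error at time $t$ is uncorrelated with $w(t)$. Its covariance satisfies
$$\Pi_0(0)=\Sigma,\qquad\Pi_0(t+1)=A\Pi_N(t)A^\top+Q .$$
By induction $Q\le\Pi_0(t)\le\Sigma$. Moreover $\Pi_0(t)>0$, because reachability excludes a nonzero $b$ with $b^\top A=0$ and $b^\top Q=0$. When $n=1$, reachability also gives $Q>0$.

The static results therefore apply at each time, and their uniformity in $\Pi_0$ gives uniformity in $t$. For necessity in (ii), take $A=0$ and $Q=I$, so that $\Pi_0(t)=I$, and apply Theorem 2. For (iv), condition on the earlier orders and apply Theorem 5. ∎

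## 8 Examples

**Example 1 (fading loadings).** Let $n=1$ and $c_k=k^{-b}$ with $0\le b\le1/2$. The Kalman filter is consistent for all these values of $b$. The sequential filter is consistent under every idiosyncratic noise exactly when $b\le1/4$. Under (D) it is consistent for every $b<1/2$.

**Example 2 (sparse informative sensors).** Let $n=1$, with $c_k=1$ when $k$ is a perfect square and $c_k=0$ otherwise. Then $G_N\sim\sqrt N$, and the filter is always consistent.

Now use cubes in place of squares. Then (7) holds, with $s_k$ equal to the reciprocal of the length of the gap between cubes that contains $k$. So the filter fails for some idiosyncratic noise. If the uninformative sensors are discarded, it is always consistent again. Adding sensors can thus destroy consistency.

**Example 3 (pollution monitoring).** In the sensor network of Picci et al. (2022), the two factors are strong, the noise variances are at least one, and the covariances decay geometrically with $|k-l|$. By the Schur test, $\|R_N^\triangle\|$ is bounded. Corollary 1(ii) shows that the sequential filter has error covariance $O(1/N)$ and an idiosyncratic residual. Theorem 4(a) shows that a decay of order $1/|k-l|$ would not suffice for this conclusion.

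**Example 4 (fusion in pairs).** The guarantee of Theorem 1 relies on the sensors forming a chain. Let $n=1$ and $c_k=1$. With orthonormal variables $f,u_j,u_j'$, set
$$w_{2j-1}=u_j,\qquad w_{2j}=u_j+2^{-j}(u_j+u_j'-f).$$
Assumptions (B), (C) and (D) hold. Suppose that each pair of measurements is first replaced by its best unbiased combination. That combination has error $(2u_j-u_j'+f)/3$. Every subsequent combination with weights adding to one retains the term $f/3$, and so has error variance at least $1/9$. Locally optimal fusion has turned idiosyncratic noise into a common factor.

## 9 Conclusion

Strong linear independence guarantees consistency of the Kalman filter, but not of its locally optimal sensor-by-sensor version. The exact replacement is sequential independence. For strong factors, the worst-case loss is of order $\sqrt N$ in general and of order $\log^2N$ when the noise variances are bounded below. A random order keeps the expected loss bounded.

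Under (D) we have identified the critical logarithmic exponent for a single factor, but not an exact criterion on the loadings. We also do not know whether the determinant term in Theorem 3 is needed when several factors have very different strengths.

## Appendix A: Removing the initial error

**Lemma 3.** *Assume (B) and $\Pi_0>0$. There are an integer $k_0$ and linearly independent variables $w_1,\dots,w_{k_0}$, uncorrelated with $\varepsilon_0$, such that $\varepsilon_{k_0}$ is uncorrelated with $\varepsilon_0$.*

**Proof.** Write $\varepsilon_k=p_k+q_k$, where the entries of $p_k$ lie in $H(\varepsilon_0)$ and those of $q_k$ in $H(w_1,\dots,w_k)$. Let $U_k$ and $V_k$ be the covariances of $p_k$ and $q_k$. We must reach $U_k=0$.

Take fresh noises until $C_k$ has rank $n$. Up to this point (3) is the ordinary Kalman update, so $V_k=\Pi_kG_k\Pi_k>0$. Afterwards every noise will have a nonzero fresh component. Since
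$$q_k=(I-g_kc_k)q_{k-1}+g_kw_k,$$
the matrix $V_k$ stays positive definite.

At a later step put $U=U_{k-1}$, $V=V_{k-1}$ and $\mu=c_kUc_k^\top$. If $\mu=0$, take $w_k$ fresh. Then $p_k=p_{k-1}$.

If $\mu>0$, take
$$w_k=c_kq_{k-1}+\xi,\qquad\xi=-\tau c_kUV^{-1}q_{k-1}+\sigma f,$$
with $f$ fresh. For small $\tau>0$ we can choose $\sigma>0$ so that $\|\xi\|^2=\tau\mu$. Then $e_k=\xi-c_kp_{k-1}$, and
$$\|e_k\|^2=(1+\tau)\mu,\qquad\mathbb E[\varepsilon_{k-1}e_k]=-(1+\tau)Uc_k^\top .$$
Hence $g_k=Uc_k^\top/\mu$ and $U_k=U-Uc_k^\top c_kU/\mu$, so the rank drops by one.

As long as $U\ne0$, Assumption (B) ensures that the case $\mu>0$ eventually occurs. Thus $U_k=0$ after finitely many steps. ∎

## Appendix B: Optimality of the constant in Theorem 1

Let $n=1$ and $c_1=c_2=1$. The proof of Lemma 3 gives $w_1,w_2$ with $\varepsilon_2\perp\varepsilon_0$.

In $L^2(\mathbb R)$ consider the unit vectors $u_s(\cdot)=e^{-|\cdot-s|}$. They satisfy $\langle u_s,u_{s+d}\rangle=(1+d)e^{-d}$ for $d\ge0$. Identify $L^2(\mathbb R)$ with the space generated by $\varepsilon_2$ and a sequence of fresh variables, in such a way that $\varepsilon_2$ is a positive multiple of $u_0$. Put $t_l=\sqrt{2l}$, and fix an integer $p\ge1$ and a number $\omega>0$. We use two kinds of sensors.

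The $l$-th *steering* sensor has loading zero and a noise of the form (8) that turns the error to $u_{t_l}$. Since
$$\log\langle u_{t_{l-1}},u_{t_l}\rangle^2=-\frac1{2l}+O(l^{-3/2}),$$
the error variance after this sensor is $P_l\sim\gamma l^{-1/2}$, for some $\gamma>0$.

Whenever $l$ is a multiple of $p$, we insert an *informative* sensor after the $l$-th steering sensor. Its noise and loading are
$$w=\omega h^{-1/2}\,\mathbf 1_{[t_{l-p},\,t_l]},\qquad c=\langle w,\varepsilon\rangle/P_l,$$
where $\varepsilon$ is the current error and $h=t_l-t_{l-p}\sim p/\sqrt{2l}$. The innovation $w-c\varepsilon$ is orthogonal to $\varepsilon$, so the gain is zero and the error does not change. Moreover,
$$c^2=\frac{\omega^2(1-e^{-h})^2}{hP_l}\longrightarrow\frac{\omega^2p}{\sqrt2\,\gamma}.$$
After $l$ steering sensors we therefore have
$$N\sim l(1+1/p),\qquad G_N\sim\frac{\omega^2l}{\sqrt2\,\gamma},\qquad L_N=G_N\Pi_N\sim\omega^2\sqrt{l/2}.$$
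In particular the factor is strong and the loadings are bounded.

The functions $u_{t_l}$ and the indicators are linearly independent, as their corners and jumps show. The space $H(w_1,w_2)$ is spanned by $u_0$ and a nonzero vector orthogonal to $L^2(\mathbb R)$. Hence all the noises are linearly independent.

The informative noises are orthogonal, with variance $\omega^2$. The other noises have total variance at most $K=\|w_1\|^2+\|w_2\|^2+1$, which does not depend on $p$ or $\omega$. So (C) holds with $\alpha=\omega^2+K$, and
$$\frac{L_N}{\alpha\sqrt N}\longrightarrow\frac{\omega^2}{\omega^2+K}\cdot\frac1{\sqrt{2(1+1/p)}}.$$
For large $\omega$ and $p$, this limit is arbitrarily close to $1/\sqrt2$. ∎
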